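\documentclass{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{thm}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\St}{\mathrm{St}}
\newcommand{\dA}{d_{\bar A}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}

\title{Size lower bounds for semidefinite formulations\\ of quantum channel fidelity}
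\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chee, Ta and Vu showed that the optimal fidelity for sending an $M$-dimensional system through a channel is approximated within $\eps$ by a semidefinite program (SDP) of size polynomial in $1/\eps$ and the input dimension $\dA$, when $M$ and the output dimension $d_B$ are fixed. We determine how far this can be improved by any SDP whose constraints do not depend on the channel and whose objective is affine in the channel. An exact SDP exists if and only if $M=1$ or $M\ge\min\{\dA,d_B\}$. For every pair $2\le M<d_B$, every sufficiently large fixed $\dA$ and $\eps\to0$, the smallest size is $(1/\eps)^{\Theta(Md_B^2)}$, with absolute constants in the exponent. In particular, for large input dimension, a power of $1/\eps$ is already necessary for a qubit message and a qutrit output. No complexity assumption is used.
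\end{abstract}

\section{Introduction}

The channel fidelity $\F(\cN,M)$ measures how well half of an $M$-dimensional maximally entangled state can be sent through a channel $\cN_{\bar A\to B}$ with the best encoder and decoder. If either of the two is fixed, optimizing the other is an SDP. The joint problem is bilinear, and Berta, Borderi, Fawzi and Scholz~\cite{BBFS} bounded it by a converging hierarchy of SDPs.

Chee, Ta and Vu~\cite{CTV} block-diagonalized this hierarchy. For fixed $M$ and $d_B$, their program reaches accuracy $\eps$ with size $(\dA/\eps)^{O(M^2d_B^2)}$. This raises three questions. Could a different SDP give the fidelity exactly? If not, could its size be polylogarithmic in $1/\eps$, as for linear approximations of second-order cones~\cite{BN}? And must the exponent be quadratic in $d_B$?

\paragraph{Main result and techniques}
We consider all SDPs in which the channel enters only through the objective, and does so affinely (Definition~\ref{def:form}). These include the programs of~\cite{BBFS,CTV}, with or without added partial transpose constraints. Let $s_\eps(M,\dA,d_B)$ be the least size of such a program with error at most $\eps$ on every channel.

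\begin{thm}
\begin{enumerate}
\item[(i)] $s_0(M,\dA,d_B)$ is finite if and only if $M=1$ or $M\ge\min\{\dA,d_B\}$.
\item[(ii)] There are absolute constants $c,C>0$ such that, for $2\le M<d_B$, $\dA\ge CM^4d_B^6$ and $0<\eps\le\eps_0(M,d_B)$,
\[
(1/\eps)^{cMd_B^2}\;\le\;s_\eps(M,\dA,d_B)\;\le\;M\dA\,(5/\eps)^{2Md_B^2}.
\]
\end{enumerate}
\end{thm}

Thus the setting of~\cite{CTV} has only two regimes. If $M=1$ or $d_B\le M$, there is an exact SDP of size at most $\dA d_B$. For every other pair $(M,d_B)$, polynomial dependence on $1/\eps$ is unavoidable once the input is large. The factor $d_B^2$ in the exponent of~\cite{CTV} is then optimal up to a constant, and the factor $M^2$ can be lowered to order $M$ but no further.

The upper bound in (ii) is a routine net argument; the contributions are the lower bounds. They concern SDP size, not the running time of arbitrary algorithms. Our constant $c$ is very small, and we do not estimate $\eps_0$. For small inputs, such as $(M,\dA,d_B)=(2,3,3)$, we prove only that no exact SDP exists.

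For (i), we study the perfect codes of the noiseless channel on $\CC^{M+1}$. They form a face of the convex hull of all codes, and we find a Motzkin-type obstruction in this face.

For (ii), we perturb a decoder that measures its input and prepares one of $d_B$ states in $\CC^M$. Since $d_B>M$, these states are linearly dependent. We use the dependence to force the encoder to append a description of the decoder to the message. This embeds matrix polynomial inequalities in $2(M-1)d_B(d_B-1)-1$ variables into the problem. We then average a semidefinite factorization of these inequalities over random affine subspaces. If the factorization is small, the averages are smooth, and their derivatives express Choi's biquadratic form approximately as a sum of squares. A qutrit output supplies only eleven variables, so small dimensions need a separate argument that uses little more than two derivatives.

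\paragraph{Related work}
Rounding and further symmetry reductions for the hierarchy appear in~\cite{KZFB}. For classical messages over quantum channels, see the hardness results of~\cite{DFKR} and the faster hierarchy of~\cite{TT}. Net methods for related problems appear in~\cite{SW,BH}. We know of no earlier lower bound for general SDP formulations of $\F(\cN,M)$.

The closest results to (i) are Scheiderer's convex sets without semidefinite representations~\cite{Sch} and Fawzi's corresponding theorem for separable states~\cite{Faw}. Lemma~\ref{lem:flag} uses their method of rescaling at a generic point. A quantitative form of this rescaling is applied to a specific hierarchy in~\cite{PPT}.

Size lower bounds for general SDPs were proved by Lee, Raghavendra and Steurer~\cite{LRS} and strengthened in~\cite{KL,BI}. For separable states, see~\cite{HNW,GHR}. Those bounds concern growing dimension, whereas in (ii) all dimensions are fixed. Making the factors of a matrix regular by random restriction or noise is an idea from~\cite{LRS,BI}, and our averaging is a continuous analogue of it.

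\paragraph{Organization}
Section~\ref{sec:prelim} defines the model. Sections~\ref{sec:exact} and~\ref{sec:approx} prove (i) and (ii). The appendices prove three lemmas that follow standard arguments.

\section{Preliminaries}\label{sec:prelim}

\subsection*{Basic notation}
We write $e_{ij}=|i\rangle\langle j|$. The operator, trace and Frobenius norms are $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$. The trace of an operator is $\tr$, and the trace of a linear map on operators is $\Tr$. The closed unit ball of $\RR^k$ is $\BB^k$, and $\St_k$ is the set of real $k\times3$ matrices with orthonormal columns. In proofs, constants in $O(\cdot)$ may depend on the fixed dimensions, but never on the accuracy or on the size $r$ of a program or factorization.

A \emph{spectrahedron of size $r$} is the intersection of the cone of $r\times r$ positive semidefinite matrices with an affine subspace. Its affine images are \emph{spectrahedral shadows}. Shadows are closed under affine images and preimages, finite intersections, conic hulls and convex duality~\cite{NP}. If $g$ is affine and nonnegative on a nonempty spectrahedron $\cS$, then
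\begin{equation}\label{eq:dual}
g(Z)=\tr(PZ)+\mu\quad\text{on }\cS,\qquad\text{for some }P\succeq0,\ \mu\ge0.
\end{equation}
This is SDP duality in the smallest face of the cone containing $\cS$, where Slater's condition holds.

\subsection{Approximate quantum error correction}
A \emph{code} consists of a channel $\cE$ from $\CC^M$ to $\bar A$ and a channel $\cD$ from $B$ to $\CC^M$. Its fidelity on $\cN$ is $M^{-2}\Tr(\cD\circ\cN\circ\cE)$. This depends only on $\Lambda=\cE\circ\cD$, which we also call the code. Hence
\begin{equation}\label{eq:F}
\F(\cN,M)=M^{-2}\max_{\Lambda=\cE\circ\cD}\Tr(\cN\circ\Lambda).
\end{equation}

\begin{definition}\label{def:form}
A \emph{formulation of size $r$ and error $\eps$} for $(M,\dA,d_B)$ is a nonempty spectrahedron $\cS$ of size $r$ and a real function $w(\cN,Z)$, affine in each argument, such that
\[
\Big|\sup_{Z\in\cS}w(\cN,Z)-\F(\cN,M)\Big|\le\eps\quad\text{for all channels }\cN_{\bar A\to B}.
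\]
The least possible $r$ is $s_\eps(M,\dA,d_B)$. Several matrix variables count as one block-diagonal variable.
\end{definition}

The function $s_\eps$ is nondecreasing in $\dA$ and $d_B$. Indeed, $\F$ is unchanged if we embed the output in a larger space, or precompose $\cN$ with a channel that is a left inverse of an embedding.

Call a linear function \emph{visible} if it has the form $\ell(\Lambda)=\sum_j\tr(O_j\Lambda(H_j))$, with $O_j,H_j$ Hermitian and $\tr H_j=0$. Put $\|\ell\|=\|\sum_jO_j\otimes H_j\|_2$. A visible affine function is a constant plus such an $\ell$. For a small constant $\kappa>0$ and all $\|\ell\|\le1$, the map
\[
\cN_\ell(X)=\tr(X)I/d_B+\kappa\sum_j\tr(O_jX)H_j
\]
is a channel, because $\cN_0$ has a positive definite Choi matrix. Moreover,
\begin{equation}\label{eq:visible}
\Tr(\cN_\ell\circ\Lambda)=1+\kappa\,\ell(\Lambda).
\end{equation}
Let $\cK$ be the convex hull of the restrictions of codes to traceless operators. By~\eqref{eq:visible}, the fidelity determines the support function of $\cK$.

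\subsection{Semidefinite factorizations}
For real symmetric $P$ on $\RR^p\otimes\RR^r$ and $Q$ on $\RR^r$, define the symmetric $p\times p$ matrix $\langle P,Q\rangle$ by
\[
u^T\langle P,Q\rangle u=\tr[P(uu^T\otimes Q)].
\]
Let $S(h,x)$ be a kernel with values in the real symmetric $p\times p$ matrices. We call $h$ its row and $x$ its column. A \emph{factorization of size $r$ and error $\eps$} consists of matrices $P_h,Q_x\succeq0$ with $\|\langle P_h,Q_x\rangle-S(h,x)\|\le\eps$ for all $h,x$. For $R\succ0$, the pairing is unchanged by the congruence $Q\mapsto RQR$, $P\mapsto(I\otimes R^{-1})P(I\otimes R^{-1})$.

The next two lemmas adapt the factorization theorem of~\cite{GPT} and the rescaling idea of~\cite{BDP}. They are proved in Appendix~\ref{app:fact}.

\begin{lemma}\label{lem:fact}
Suppose that a formulation of size $r$ and error $\eps$ exists. If $\eps=0$, then $\cK$ is a spectrahedral shadow. If $\eps>0$, then the scalar kernel $(f,\Lambda)\mapsto f(\Lambda)$ has a factorization of size $2r+1$ and error $O(\eps)$. Here $\Lambda$ ranges over codes, and $f$ over visible affine functions that are nonnegative on codes and have linear part of norm at most one.
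\end{lemma}

\begin{lemma}\label{lem:norm}
Let $S$ be a continuous kernel on a product of compact metric spaces, with $\|S\|\le C_0$. A factorization of size $r$ and error $\eps\in(0,1]$ can be replaced by one of size at most $r$ and error $2\eps$ whose factors are measurable and satisfy $\tr P_h\le p(C_0+1)$ and $\tr Q_x\le r$.
\end{lemma}

Finally, define the $3\times3$ matrix-valued quadratic form $\mathsf C$ on $\RR^3$ by
\[
u^T\mathsf C(s)u=\sum_is_i^2u_i^2-2\sum_{i<j}s_is_ju_iu_j+2(s_1^2u_2^2+s_2^2u_3^2+s_3^2u_1^2).
\]
Choi~\cite{Choi1} proved that this form is nonnegative and is not a sum of squares of bilinear forms. Those sums of squares form a closed cone, so Choi's form is at positive distance from them.

\section{Exact formulations of channel fidelity}\label{sec:exact}

\begin{lemma}\label{lem:flag}
The set $\cO=\operatorname{conv}\{uu^T\otimes vv^T:u,v\in\RR^3\text{ orthonormal}\}$ is not a spectrahedral shadow.
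\end{lemma}

\begin{proof}
Consider
\[
f(u,v)=u_1^2v_2^2+u_2^2v_3^2+u_3^2v_1^2-4u_1v_1u_2v_2 .
\]
This is nonnegative when $u\perp v$. To see it, put $a_i=u_iv_i$. We may assume $a_1a_2>0$, and we have $a_3^2=(a_1+a_2)^2\ge4a_1a_2$. By the AM--GM inequality, the first three terms sum to at least $3|a_1a_2a_3|^{2/3}\ge3\cdot4^{1/3}a_1a_2\ge4a_1a_2$.

Suppose that $\cO$ is the image of a spectrahedron, and choose a semialgebraic preimage $Z(u,v)$ of $uu^T\otimes vv^T$. Let $\mathcal V$ be spanned by $1$ and the real and imaginary parts of the entries of $Z(u,v)^{1/2}$. By~\eqref{eq:dual}, every biquadratic form that is nonnegative on orthonormal pairs is a sum of squares from $\mathcal V$. Extend each $g\in\mathcal V$ to nonzero orthogonal pairs as $|u||v|\,g(u/|u|,v/|v|)$.

Semialgebraic functions are analytic on a dense open set. After a rotation, we may therefore assume that all members of $\mathcal V$ are analytic at the origin of the chart
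\[
u=(y,x,1),\qquad v=(1,w,-y-xw).
\]
For $t>0$, the form $f\big((u_1/t^2,u_2/t,u_3),(v_1,v_2/t,v_3/t^2)\big)$ is also nonnegative on orthogonal pairs. Hence, in the chart, $f$ is a sum of squares of functions $g(tx,tw,t^2y)$ with $g\in\mathcal V$.

Give $x,w,y$ the weights $1,1,2$. Choose a basis $g_i$ of the germs of $\mathcal V$ whose lowest weighted-homogeneous Taylor terms $p_i$ are linearly independent, and let $b_i$ be the weighted degree of $p_i$. Then $t^{-b_i}g_i(tx,tw,t^2y)\to p_i$ uniformly on the unit cube as $t\to0$. The positive semidefinite Gram matrices representing $f$ in these bases stay bounded, as one sees by integrating over the cube and using independence of the $p_i$. A convergent subsequence shows that
\[
f=y^2w^2+x^2(y+xw)^2+1-4xyw
\]
is a sum of squares of polynomials.

Setting $y=xw$ gives $x^2w^4+4x^4w^2+1-4x^2w^2$. As in Motzkin's example, the Newton polygon allows only the monomials $1,xw,x^2w,xw^2$ in the squared polynomials. The coefficient of $x^2w^2$ would then be nonnegative, a contradiction.
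\end{proof}

\begin{theorem}\label{thm:exact}
An exact formulation exists if and only if $M=1$ or $M\ge\min\{\dA,d_B\}$. In these cases there is one of size at most $\dA d_B$.
\end{theorem}

\begin{proof}
If $M=1$, the fidelity is $1$. If $M\ge\min\{\dA,d_B\}$, every channel from $B$ to $\bar A$ is a code, so~\eqref{eq:F} is an SDP in its Choi matrix.

For the converse, monotonicity lets us take $M\ge2$ and $\dA=d_B=M+1$. By Lemmas~\ref{lem:fact} and~\ref{lem:flag}, it suffices to obtain $\cO$ from $\cK$ by taking exposed faces and affine images.

\emph{Perfect codes.} The affine function $\Tr\Lambda$ on $\cK$ attains its maximum $M^2$ on the mixtures of codes with $\cD\circ\cE=\mathrm{id}$. By the Knill--Laflamme conditions~\cite{KnL}, such an encoder is a mixture of isometries with orthogonal ranges. Since $2M>M+1$, it is a single isometry $V$. The Kraus operators of $\cD$ can be chosen with $D_1V=I$ and $D_bV=0$ for $b>1$. As $D_1$ is a contraction, $D_1=V^*$. The perfect codes are therefore exactly
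\[
\Lambda(X)=(I-\Pi)X(I-\Pi)+\tr(\Pi X)\tau,
\]
where $\Pi$ is a rank-one projector and $\tau$ is a state with $\tau\Pi=0$.

\emph{Reduction to a qutrit.} Let $I_3=e_{11}+e_{22}+e_{33}$. For $j\ge4$, the visible function $\langle j|\Lambda(e_{jj}-I_3/3)|j\rangle$ is at most $1$. On a perfect code,
\[
\langle j|\Lambda(e_{jj})|j\rangle=(1-\Pi_{jj})^2+\Pi_{jj}\tau_{jj}\le1-\Pi_{jj}.
\]
If $\Pi$ is supported on $\CC^3$, then $\langle j|\Lambda(I_3)|j\rangle=\tau_{jj}$. So these functions all equal $1$ exactly when $\Pi$ and $\tau$ are supported on $\CC^3$. Passing to this face and restricting to inputs on $\CC^3$ reduces us to the perfect codes for $M=2$.

\emph{Recovering a tensor from the traceless inputs.} On $\CC^3$, the operator $\sigma=I-\Pi-\tau$ is an arbitrary state with $\sigma\Pi=0$. For a mixture of perfect codes, put $\rho=\EE\,\Pi$ and $\Theta(X)=\EE\tr(\Pi X)\sigma$. Then
\[
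\Lambda(X)=X-\rho X-X\rho+\tr(\rho X)I-\Theta(X),
\]
and
\begin{equation}\label{eq:contract}
\sum_{i,j}\Theta(e_{ij})e_{ji}=\EE\,\sigma\Pi=0,\qquad\sum_{i,j}\Theta(e_{ij})^Te_{ji}=\EE\,\sigma^T\Pi .
\end{equation}
Suppose that two mixtures agree on traceless inputs, and denote their differences by $\dot\rho$ and $\dot\Theta$. Then $\tr\dot\rho=0$ and, for some $Y$,
\[
\dot\Theta(X)=-\dot\rho X-X\dot\rho+\tr(\dot\rho X)I+\tr(X)Y .
\]
The first sum in~\eqref{eq:contract} gives $-3\dot\rho+\dot\rho+Y=0$, so $Y=2\dot\rho$. The second shows that the two values of $\EE\,\sigma^T\Pi$ differ by
\begin{equation}\label{eq:diff}
-\dot\rho-\dot\rho^T+\dot\rho+2\dot\rho^T=\dot\rho^T .
\end{equation}
This has trace zero. Hence $\EE\tr(\sigma^T\Pi)$ is a well-defined nonnegative affine function on our face. On its zero set, every component of a mixture has $\sigma^T\Pi=0$. There~\eqref{eq:diff} forces $\dot\rho=0$, and thus $\dot\Theta=0$.

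On this smaller face, $\EE\,\Pi\otimes\sigma$ is therefore an affine function of the point of $\cK$, and so is $\EE\,(\operatorname{Re}\Pi)\otimes(\operatorname{Re}\sigma)$, with real parts taken entrywise. The equations $\sigma\Pi=\sigma^T\Pi=0$ and their conjugates show that $\operatorname{Re}\Pi$ and $\operatorname{Re}\sigma$ are real states with orthogonal supports. Every pair of orthogonal real pure states occurs, so the image is exactly $\cO$.
\end{proof}

\section{Approximate formulations of channel fidelity}\label{sec:approx}

We begin with the upper bound.

\begin{proposition}\label{prop:upper}
For $0<\eps\le1$, we have $s_\eps(M,\dA,d_B)\le M\dA(5/\eps)^{2Md_B^2}$.
\end{proposition}

\begin{proof}
Some optimal decoder is extreme, and so has at most $d_B$ Kraus operators~\cite{Choi2}. Its Stinespring isometry lies in the operator norm unit ball of a real space of dimension $2Md_B^2$. These isometries have an $\eps/2$-net of at most $(5/\eps)^{2Md_B^2}$ elements, with corresponding decoders $\cD_j$. Restricting to these decoders loses at most $\eps$ in fidelity.

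Take one variable $Z_j\succeq0$ on $\CC^M\otimes\bar A$ for each $j$, with $\tr_{\bar A}Z_j=(\tr Z_j)I/M$ and $\sum_j\tr Z_j=1$. Each $Z_j$ is a weighted Choi state of an encoder. The weighted sum of the fidelities of these encoders with the $\cD_j$ is the required objective.
\end{proof}

\subsection{A lower bound for matrix polynomials}

Let $S_{k,n}$ be the scalar kernel
\[
S_{k,n}\big(H,(x,u)\big)=u^TH(x)u,\qquad x\in\BB^k,\ u\in\BB^n .
\]
Its rows are the real symmetric $n\times n$ matrix polynomials $H$ of degree at most two, with coefficients in $[-1,1]$, that are positive semidefinite on all of $\RR^k$.

\begin{theorem}\label{thm:poly}
There is an absolute constant $c_1>0$ with the following property. For $k\ge11$, $n=2\cdot10^5k$ and $0<\eps\le\eps_1(k)$, every factorization of $S_{k,n}$ with error $\eps$ has size at least $\eps^{-c_1k}$.
\end{theorem}

We need four lemmas. The first is the classical smoothing property of the Radon transform (see~\cite{Nat}), proved in Appendix~\ref{app:radon}. Here $C^\beta$ denotes the usual H\"older space.

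\begin{lemma}\label{lem:radon}
Let $g$ be a measurable matrix-valued function on $\BB^k$ with $\|g\|_2\le R$, and let $0<\beta<k/2-3$. For $\xi$ uniform in $\BB^k$, put $g_U(s)=\EE[g(\xi)\mid U^T\xi=s]$. For uniformly random $U\in\St_k$, the function $g_U$ almost surely has a continuous version on $|s|\le1/2$, and its $C^\beta$ norm there has expectation $O(R)$. The constant is independent of the matrix size.
\end{lemma}

We always use this version. Closed conditions that hold almost everywhere, such as positivity, then hold everywhere.

The second lemma extracts a sum of squares from a smooth factorization, with no loss depending on $r$.

\begin{lemma}\label{lem:extract}
Let $L\ge1$ and $0<\eta\le4^{-4}$. Let $\Psi$ be a symmetric matrix-valued quadratic form on $\RR^3$ with coefficients $O(1)$. Suppose that $P(t),Q(s)\succeq0$ are smooth on $|s|,|t|\le1/4$ and satisfy
\[
\|\langle P(t),Q(s)\rangle-\Psi(s-t)\|\le\eta .
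\]
Suppose that their derivatives of orders $0,1,2$ in unit directions are bounded by $L$, in operator norm for $P$ and in trace norm for $Q$. Then, with $W=(P(0)+\eta^{1/8}I)^{-1}$, every unit vector $e$ satisfies
\[
\big\langle\partial_eP(0)\,W\,\partial_eP(0),\,Q(0)\big\rangle=\Psi(e)+O(L^3\eta^{1/16}).
\]
\end{lemma}

\begin{proof}
Put $\lambda=\eta^{1/8}$, $\delta=\eta^{1/4}$, $P_0=P(0)$ and $P'=\partial_eP(0)$. Fix a unit vector $u$. On symmetric matrices define the seminorm
\[
\|X\|_*=\big(u^T\langle XWX,Q(\delta e)\rangle u\big)^{1/2}\le\sqrt{L/\lambda}\,\|X\| .
\]
The matrix $E=P_0-P_0WP_0$ satisfies $0\preceq E\preceq P_0$ and $E\preceq\lambda I$. So $\phi(t)=u^T\langle E,Q(te)\rangle u$ is nonnegative, with $\phi(0)\le\eta$ and $|\phi''|\le\lambda L$. Hence $\phi(\delta)\le\phi(\delta)+\phi(-\delta)\le2\eta+\lambda L\delta^2$, which gives
\begin{equation}\label{eq:P0}
\delta^{-2}\|P_0\|_*^2=u^T\Psi(e)u+O(L\eta^{1/8}).
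\end{equation}
Next, $P(\delta e)WP(\delta e)\preceq(L/\lambda)P(\delta e)$ and $\Psi(0)=0$, so $\|P(\delta e)\|_*\le\sqrt{L\eta/\lambda}$. Since $\|P_0+\delta P'-P(\delta e)\|\le L\delta^2$, we obtain
\[
\big|\,\|P'\|_*-\delta^{-1}\|P_0\|_*\big|\le\delta^{-1}\sqrt{L\eta/\lambda}+L^{3/2}\delta/\sqrt\lambda\le2L^{3/2}\eta^{3/16}.
\]
Together with~\eqref{eq:P0}, this gives $\|P'\|_*^2=u^T\Psi(e)u+O(L^3\eta^{1/16})$. Replacing $Q(\delta e)$ by $Q(0)$ changes the left side by at most $(L^2/\lambda)L\delta=L^3\eta^{1/8}$.
\end{proof}

The third lemma smooths both factors at once.

\begin{lemma}\label{lem:two}
Let $k\ge3000$, let $\eps$ be sufficiently small, and put $N=\eps^{-k/10^4}$. Let $\Psi_{h,x}$, for $h\in\cH$ and $x\in\cX$, be symmetric $p\times p$ matrix-valued quadratic forms on $\RR^3$ with coefficients $O(1)$. Suppose that the kernel
\[
\big((h,a,U),(x,\xi,V)\big)\mapsto\Psi_{h,x}(U^T\xi-V^Ta),\qquad a,\xi\in\BB^k,\quad U,V\in\St_k,
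\]
has a factorization of size $r$ and error $O(\eps)$, where $r,|\cH|,|\cX|\le N$. Then there are $\tilde P_h\succeq0$ on $\RR^{3p}\otimes\RR^r$ and $\tilde Q_x\succeq0$ on $\RR^r$ such that, for all unit vectors $e,u$,
\[
(e\otimes u)^T\langle\tilde P_h,\tilde Q_x\rangle(e\otimes u)=u^T\Psi_{h,x}(e)u+O(\eps^{1/32}).
\]
\end{lemma}

\begin{proof}
Normalize the factors by Lemma~\ref{lem:norm}. For fixed $U,V$, put
\[
P_h(t)=\EE[P_{h,a,U}\mid V^Ta=t],\qquad Q_x(s)=\EE[Q_{x,\xi,V}\mid U^T\xi=s].
\]
Then $\langle P_h(t),Q_x(s)\rangle=\Psi_{h,x}(s-t)+O(\eps)$. Let $b=\lceil k/3\rceil$. Choose $U,V$ independently and apply Lemma~\ref{lem:radon} to each, conditionally on the other. The expected sum of the $C^b$ norms of all the $P_h$ and $Q_x$ is $O(N^2)$. Fix $U,V$ for which this bound holds.

Take a smooth function $\varphi$ supported in $|s|\le1/4$, with integral one and vanishing moments of orders $1,\dots,b-1$. Put $\varphi_T(s)=T^3\varphi(Ts)$ for $T\ge1$. On the ball of radius $1/4$, convolution with $\varphi_T$ changes each factor by $O(N^2T^{-b})$. This is at most $\theta=\eps/N$ for some
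\[
T=O\big((N^3/\eps)^{1/b}\big)=O(\eps^{-0.0019}).
\]
So $\hat P_h=P_h*\varphi_T+\theta I$ and $\hat Q_x=Q_x*\varphi_T+\theta I$ are positive semidefinite there. Their pairing differs from $\Psi_{h,x}(s-t)$ by $O(\eps+\theta r)$, which is at most a constant multiple $\eta$ of $\eps$.

Let $\bar P_h,\bar Q_x$ be the averages of $P_h,Q_x$ over the ball of radius $1/2$. Put $\rho_h=\tr_{\RR^p}\bar P_h+\theta I$ and $\sigma_x=\bar Q_x+\theta I$. Then $\tr(\rho_h\sigma_x)=O(1)$ and $\bar P_h+\theta I\preceq p\,I\otimes\rho_h$. The derivatives of $\varphi_T$ of order at most two are $O(T^5)$, and the convolved functions are positive semidefinite. Therefore
\[
\pm\partial_e^j\hat P_h\preceq O(T^5)\,I\otimes\rho_h,\qquad\pm\partial_e^j\hat Q_x\preceq O(T^5)\,\sigma_x\qquad(j\le2).
\]
After the congruence taking $\rho_h$ to $I$, Lemma~\ref{lem:extract} applies with $L=O(T^5)$. Its error is $O(T^{15}\eps^{1/16})=O(\eps^{1/32})$. Undoing the congruence, we obtain the claim with
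\[
\tilde P_h=\Big[\partial_i\hat P_h(0)\big(\hat P_h(0)+\eta^{1/8}I\otimes\rho_h\big)^{-1}\partial_j\hat P_h(0)\Big]_{i,j=1}^3,\qquad\tilde Q_x=\hat Q_x(0).
\]
These are positive semidefinite and depend only on $h$ and on $x$, respectively.
\end{proof}

The fourth lemma handles eleven variables by smoothing only one factor.

\begin{lemma}\label{lem:one}
Every factorization with error $\eps\in(0,1]$ of the kernel $((U,t),x)\mapsto\mathsf C(U^Tx-t)$, where $U\in\St_{11}$, $t\in\BB^3$ and $x\in\BB^{11}$, has size $r=\Omega(\eps^{-1/135})$.
\end{lemma}

\begin{proof}
We may assume that $\eps$ is small. Apply Lemma~\ref{lem:norm}, and then Lemma~\ref{lem:radon} with $\beta=9/4$. For some $U$ we get a function $Q(s)\succeq0$ with $C^{9/4}$ norm $O(r)$ such that $\langle P_{U,t},Q(s)\rangle=\mathsf C(s-t)+O(\eps)$.

Put $\delta=\eps^{4/9}$. Add a suitable multiple $O(r\delta^{9/4})$ of $I$ to the second-order Taylor polynomial of $Q$ at $0$. The result $Q_2$ is positive definite on $|s|\le\delta$. Set $Y(s)=\delta^{-2}Q_2(\delta s)$ and $P_t=P_{U,\delta t}$. For $s,t\in\BB^3$,
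\begin{equation}\label{eq:quad}
\langle P_t,Y(s)\rangle=\mathsf C(s-t)+O(\eta),\qquad\eta=r\eps^{1/9}.
\end{equation}
We are done if $\eta>1$, so assume $\eta\le1$. Apply a congruence that makes the average of $Y$ over $\BB^3$ equal to $I$. Averaging~\eqref{eq:quad} gives $\tr P_t=O(1)$. Also $\|Y\|=O(1)$ on $\BB^3$, because a nonnegative scalar quadratic is bounded there by a constant times its average.

Let $Y=RR^T$ be the Cholesky factorization. Each entry $f$ of $R$ is analytic and $O(1)$. By the formula for Cholesky entries in terms of minors, $f^2$ is rational of degree $O(r)$. On a line segment where $f\not\equiv0$, the function $f''/f$ is thus rational of degree $O(r)$. So every segment splits into $O(r)$ intervals on which $f$ is convex or concave.

On such an interval, $|f'|=O(1/a)$ at distance at least $a$ from the endpoints, and hence $\int|f''|=O(1/a)$ over that part. It follows that $|f''|>a^{-2}$ on a subset of the segment of length $O(ra)$. Apply this, with Fubini's theorem, to all entries and to six directions that determine the Hessian. Taking $a$ to be a small multiple of $r^{-3}$, we find an interior point $t$ at which all second derivatives of $R$ have norm $O(r^7)$.

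For a unit vector $u$, let $G_u(s)=P_t^{1/2}(u\otimes R(s))$, so that $\|G_u(s)\|_2^2=u^T\langle P_t,Y(s)\rangle u$. Both $\langle P_t,Y(s)\rangle$ and $\mathsf C(s-t)$ are quadratic in $s$, so their coefficients differ by $O(\eta)$. Comparing second derivatives at $t$ in a unit direction $e$ gives
\[
u^T\mathsf C(e)u=\|\partial_eG_u(t)\|_2^2+\tr\big(G_u(t)^T\partial_e^2G_u(t)\big)+O(\eta).
\]
The first term is a sum of squares of bilinear forms in $(e,u)$. The second is $O(r^7\sqrt\eta)$, since $\|G_u(t)\|_2^2=O(\eta)$. By Choi's theorem $r^7\sqrt\eta=\Omega(1)$, that is, $r^{15}\eps^{1/9}=\Omega(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
We may assume that the size is $r\le\eps^{-k}$. Choose a family of $3\times3$ matrix polynomials $H_h(x)$ as follows, setting unused coordinates of $x$ to zero.
\begin{itemize}
\item If $k<12000$, take the kernel of Lemma~\ref{lem:one}.
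\item If $k\ge12000$, put $k'=\lfloor k/4\rfloor$. Take $H_{a,U}(x)=\mathsf C(U^T\xi-V^Ta)$ at the points $x=(\xi,V)/2$, with $a,\xi\in\BB^{k'}$ and $U,V\in\St_{k'}$.
\end{itemize}
In both cases $H_h$ has degree at most two and bounded coefficients, and is positive semidefinite on $\RR^k$. For small $\eps$, the row and column sets have $\eps$-nets $\cH,\cX$ of size at most $\eps^{-5k}$.

Put $k''=5\cdot10^4k$, so that $n=4k''$, and let $\Psi_{h,x}(e)=e^TH_h(x)e$. For $a',\xi'\in\BB^{k''}$ and $U',V'\in\St_{k''}$, the vector $U'^T\xi'-V'^Ta'$ is linear in $u=(\xi',V')/2\in\BB^n$. Hence, up to a constant factor, $\Psi_{h,x}(U'^T\xi'-V'^Ta')$ is a subkernel of $S_{k,n}$. Apply Lemma~\ref{lem:two} with dimension $k''$ and $p=1$. It gives a factorization of the \emph{matrix-valued} kernel $H_h(x)$ on the nets, of size $r$. Rounding to the nets extends it to all $h,x$, with error $\eps'=\Theta(\eps^{1/32})$.

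If $k<12000$, Lemma~\ref{lem:one} gives $r=\Omega(\eps^{-1/4320})$, which suffices because $k$ is bounded. If $k\ge12000$ and $r\le(\eps')^{-k'/10^4}$, apply Lemma~\ref{lem:two} again, with dimension $k'$, $p=3$ and the single form $\mathsf C$. This puts Choi's form within $O((\eps')^{1/32})$ of a sum of squares, which is false for small $\eps$. So $r>(\eps')^{-k'/10^4}$, and the theorem follows.
\end{proof}

\subsection{From codes to matrix polynomials}

Fix $d=d_B>M\ge2$, and put
\[
q=(M-1)(d-1),\qquad g=qd,\qquad k=2g-1,\qquad n=2\cdot10^5k .
\]
Then $k\ge11$ and $k\ge Md^2/2$.

\paragraph{A family of decoders.}
Choose unit vectors $m_1,\dots,m_d\in\CC^M$ and maps $R_i:\CC^M\to\CC^{M-1}$ such that any $M$ of the $m_i$ are independent, no two are orthogonal, and
\begin{equation}\label{eq:frame}
\ker R_i=\CC m_i,\qquad\sum_iR_i^*R_i=I .
\end{equation}
To construct them, take $m_i'$ in general position and $Y_i\succeq0$ with kernel $\CC m_i'$. With $Y=\sum_iY_i$, set $m_i\propto Y^{1/2}m_i'$ and $R_i^*R_i=Y^{-1/2}Y_iY^{-1/2}$. For $l\notin\{i,j\}$, the number $\langle m_i',Ym_j'\rangle$ depends nontrivially on $Y_l$. Since $d\ge3$, a generic choice makes all overlaps nonzero.

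On operators $K:\CC^d\to\CC^M$ we use the linear coordinates
\[
\alpha(K)=\big(\langle m_i|K|i\rangle\big)_{i\le d},\qquad\beta(K)=\big(R_iK|i\rangle\big)_{i<d}\in\CC^q,\qquad\gamma(K)=\sum_{i\le d}R_iK|i\rangle .
\]
For $G\in\CC^{q\times d}$, let $K_i(G)$ have coordinates $(|i\rangle,G|i\rangle,0)$. Then $K_i(0)=|m_i\rangle\langle i|$, and the products $K_i(0)^*K_j(0)=\langle m_i,m_j\rangle e_{ij}$ form a basis of the $d\times d$ matrices. For small $G$, the equation $\sum_{i,j}c_{ij}K_i(G)^*K_j(G)=I$ therefore has a unique solution. It is Hermitian by uniqueness, and it is close to $I$. Thus there is a unique channel $\cD_G$ whose Kraus operators satisfy $\gamma=0$ and $\beta=G\alpha$. In particular,
\[
\cD_0(X)=\sum_i\langle i|X|i\rangle\,|m_i\rangle\langle m_i| .
\]

\paragraph{Penalties.}
Identify $\CC^g$ with $\CC^{q\times d}$, and put
\[
\cW=\big(\CC\oplus\CC^g\oplus(\CC^g)^{\otimes2}\big)\otimes\CC^n,\qquad\bar A=\CC^M\otimes\cW,\qquad\nu(z)=(1,z,z\otimes z).
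\]
The three summands of $\cW$ are its levels $0,1,2$. For a basis vector $w$ of level $0$ or $1$, write $(j,i)w$ for the basis vector $|j,i\rangle\otimes w$ of the next level. An operator $K:\CC^d\to\bar A$ has components $K_w:\CC^d\to\CC^M$. For a parameter $\tau>0$, summing over the Kraus operators $K$ of $\Lambda$, define
\[
\pi_1=\sum_{K,w}|\gamma(K_w)|^2,\qquad
\pi=\pi_1+\sum_K\ \sum_{w\text{ of level}\le1}\ \sum_{j\le q}\Big|\beta_j(K_w)-\tau\sum_{i\le d}\alpha_i(K_{(j,i)w})\Big|^2 .
\]
Both are linear functions of $\Lambda$. Let $\omega=\tr_{\CC^M}\Lambda(I/d)$, a state on $\cW$, and let $t_0,t_1,t_2$ be its weights on the three levels.

\begin{lemma}\label{lem:rigid}
Fix sufficiently small $\tau,c_0\in(0,1)$. For every code with $\pi\le c_0$ and $t_2\le c_0$, there are $z\in\CC^g$ and $\omega'\succeq0$ on $\CC^n$ such that
\[
\omega=\nu(z)\nu(z)^*\otimes\omega'+O(\sqrt\pi).
\]
\end{lemma}

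\begin{proof}
\emph{The decoder is close to $\cD_0$.} Let $\cE_1=\tr_\cW\circ\,\cE$. The $K_w$ are Kraus operators of $\cE_1\circ\cD$, so
\[
\zeta=\sum_{K,w}\big(|\beta(K_w)|^2+|\gamma(K_w)|^2\big)
\]
is a continuous function of $(\cE_1,\cD)$. The sum of $\|K_w\|_2^2$ over level $l$ is $d\,t_l$. Hence $\zeta=O(\pi+t_2+\tau^2)$, with a constant independent of $\tau$.

Suppose that $\zeta=0$, so that $\cE_1\circ\cD=\cD_0$. Then $\cE_1$ has each $m_i$ as a pure output. The $M$-dimensional range of its Stinespring isometry therefore contains unit vectors $m_i\otimes f_i$ for all $i\le d$. The first $M$ of these are independent, so they span the range. Every coefficient of $m_{M+1}$ in the basis $m_1,\dots,m_M$ is nonzero. Expanding $m_{M+1}\otimes f_{M+1}$ thus shows that $f_1,\dots,f_M$ are parallel to $f_{M+1}$. So $\cE_1$ is unitary, and $\cD$ equals $\cD_0$ up to a unitary on $\CC^M$.

Such a unitary can be moved into the encoder without changing $\Lambda$. By compactness, if $\tau$ and $c_0$ are small, we may assume that $\cD$ lies in any prescribed neighbourhood of $\cD_0$. Then $\cD$ has a Kraus representation whose first $d$ operators $D_i$ are close to $K_i(0)$. To obtain it, apply the square root of the Choi matrix of $\cD$ to an orthonormal basis extending the vectorized $K_i(0)$.

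\emph{The encoder is close to a product.} For $M\times M$ matrices $E$, let $T(E)=(\gamma(ED_i))_{i\le d}$. When $D_i=K_i(0)$, this is $(R_iEm_i)_i$. Its kernel consists of the matrices having every $m_i$ as an eigenvector, which are the scalars because $d>M$. In a small neighbourhood, $T$ is therefore uniformly bounded below on traceless matrices, and $T(I)$ is small. Let $E_*$ minimize $|T(E)|$ subject to $\tr E=M$. Then $E_*$ is close to $I$, and $T(E_*)$ is orthogonal to the image of the traceless matrices.

Let $E_{w,a}$ be the component $w$ of the $a$-th Kraus operator of $\cE$, and put $\psi_{w,a}=\tr(E_{w,a})/M$. The matrices $E_{w,a}-\psi_{w,a}E_*$ are traceless. Orthogonality and the lower bound on $T$ give
\begin{equation}\label{eq:product}
\sum_{w,a}\|E_{w,a}-\psi_{w,a}E_*\|_2^2=O\Big(\sum_{w,a}|T(E_{w,a})|^2\Big)=O(\pi).
\end{equation}

\emph{The second factor describes the decoder.} The matrix with columns $\alpha(E_*D_l)$, $l\le d$, is close to $I$. So there is a unique $z\in\CC^{q\times d}$ with $\beta(E_*D_l)=\tau z\,\alpha(E_*D_l)$ for all $l$, and $z=O(1)$ since $\tau$ is fixed. Substituting~\eqref{eq:product} into the second sum defining $\pi$ gives
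\[
\sum_{a,\,l,\,j}\ \sum_{w\text{ of level}\le1}\Big|\sum_i\big(z_{ji}\psi_{w,a}-\psi_{(j,i)w,a}\big)\alpha_i(E_*D_l)\Big|^2=O(\pi).
\]
Inverting that matrix, we find that the levels of $\psi$ satisfy $\psi^{(1)}=z\otimes\psi^{(0)}+O(\sqrt\pi)$ and $\psi^{(2)}=z\otimes\psi^{(1)}+O(\sqrt\pi)$. Thus $\psi=\nu(z)\otimes\psi^{(0)}+O(\sqrt\pi)$. Finally,~\eqref{eq:product} shows that
\[
\omega=\tr\big(E_*\cD(I/d)E_*^*\big)\cdot\tr_a(\psi\psi^*)+O(\sqrt\pi),
\]
where $\tr_a$ traces out the Kraus index. This proves the lemma.
\end{proof}

\begin{proposition}\label{prop:reduce}
For $\dA=M(1+g+g^2)n$, a formulation of size $r$ and error $\eps\in(0,1]$ yields a factorization of $S_{k,n}$ of size $2r+1$ and error $O(\eps^{1/4})$.
\end{proposition}

\begin{proof}
Fix $\tau,c_0$ as in Lemma~\ref{lem:rigid}, with $\tau$ small enough that $\cD_{\tau z}$ exists for $|z|\le1$. Put $\varrho=\sqrt{c_0}/2$. For $z\in\CC^g=\RR^{k+1}$, let $x(z)$ consist of the first $k$ real coordinates of $z/\varrho$.

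\emph{Columns.} Given $x\in\BB^k$ and a unit vector $u\in\RR^n$, choose $z$ with $|z|=\varrho$ and $x(z)=x$. Let $\Lambda_{x,u}$ be the code with decoder $\cD_{\tau z}$ and encoder $X\mapsto X\otimes\psi\psi^*$, where $\psi$ is the unit vector proportional to $\nu(z)\otimes u$. This code has $\pi=0$.

\emph{Rows.} Every real quadratic polynomial in $z$ is a Hermitian form in $\nu(z)$. So for each row $H$ of $S_{k,n}$ there is a Hermitian $\hat H$ on $\cW$, of norm $O(1)$, with
\[
(\nu(z)\otimes u)^*\hat H(\nu(z)\otimes u)=u^*H(x(z))u\ge0\qquad(z\in\CC^g,\ u\in\CC^n).
\]
Put $\chi=t_2-2\varrho^2t_1+\varrho^4t_0$. On $\nu(z)\nu(z)^*\otimes\omega'$, this linear function equals $(|z|^2-\varrho^2)^2\tr\omega'\ge0$. For a large constant $C_1$, every code satisfies
\[
\tr(\hat H\omega)+C_1\chi\ge-O(\sqrt\pi).
\]
Indeed, if $\pi>c_0$, this holds because the left side is bounded. If $t_2>c_0$, then $\chi\ge c_0/2$ and the left side is positive. In the remaining case it follows from Lemma~\ref{lem:rigid}. Consequently, for a constant $C_2$ and every $\delta\in(0,1]$, the linear function
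\[
\Phi_H=\tr(\hat H\omega)+C_1\chi+C_2\pi/\delta
\]
has norm $O(1/\delta)$ and is at least $-\delta$ on all codes.

\emph{Making the rows visible.} Regard $\Phi_H$ as a function of the Choi matrix $J=\sum_{i,j}\Lambda(e_{ij})\otimes e_{ij}$. A linear function of $J$ is visible exactly when it vanishes on all $X\otimes I_B$. Write $\pi_1=\tr(\Gamma J)$ with $\Gamma\succeq0$. By~\eqref{eq:frame}, $\tr_B\Gamma=I$. Hence $\pi_1=1+\tr[(\Gamma-I/d)J]$ on codes, and this is a visible affine function. Also,
\[
\tilde J=J-\tfrac12\tr_B(\Gamma J+J\Gamma)\otimes I_B
\]
is unchanged when $X\otimes I_B$ is added to $J$, so $\Phi_H(\tilde J)$ is visible. Since $\|\Gamma^{1/2}J^{1/2}\|_2=\sqrt{\pi_1}$, we have $\|\tilde J-J\|=O(\sqrt{\pi_1})$. For a constant $C_3$, the visible affine function
\[
f_H=\Phi_H(\tilde J)+2\delta+C_3\pi_1/\delta^3
\]
is therefore nonnegative on all codes. Its linear part has norm $O(\delta^{-3})$, and
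\[
f_H(\Lambda_{x,u})=\frac{u^TH(x)u}{1+\varrho^2+\varrho^4}+2\delta .
\]
Lemma~\ref{lem:fact} now gives a factorization of $u^TH(x)u$ with error $O(\delta+\eps/\delta^3)$. Scaling the column factors by $|u|^2$ extends it to $u\in\BB^n$. Take $\delta=\eps^{1/4}$.
\end{proof}

\begin{theorem}\label{thm:lower}
There are absolute constants $c,C>0$ such that $s_\eps(M,\dA,d_B)\ge\eps^{-cMd_B^2}$ whenever $2\le M<d_B$, $\dA\ge CM^4d_B^6$ and $0<\eps\le\eps_0(M,d_B)$.
\end{theorem}

\begin{proof}
Since $g\le Md_B^2$, we have $M(1+g+g^2)n\le CM^4d_B^6$ for an absolute $C$. By monotonicity, we may take $\dA=M(1+g+g^2)n$. Proposition~\ref{prop:reduce} and Theorem~\ref{thm:poly} give $2s_\eps+1=\Omega(\eps^{-c_1k/4})$. As $k\ge Md_B^2/2$, the claim holds with $c=c_1/9$ for small $\eps$.
\end{proof}

Together with Proposition~\ref{prop:upper}, this proves part (ii) of the main theorem.

\appendix

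\section{Proofs of Lemmas~\ref{lem:fact} and~\ref{lem:norm}}\label{app:fact}

\begin{proof}[Proof of Lemma~\ref{lem:fact}]
Let $\eps=0$. By~\eqref{eq:visible}, for $\|\ell\|\le1$ we have $\ell\le b$ on $\cK$ exactly when $1+\kappa b-M^2w(\cN_\ell,\cdot)$ is nonnegative on $\cS$. By duality, these pairs $(\ell,b)$ form a spectrahedral shadow. Its conic hull is the cone of all inequalities valid on $\cK$. Dualizing again shows that $\cK$ is a shadow.

Now let $\eps>0$, fix a code $\Lambda$, and put $\Delta(\cN,Z)=w(\cN,Z)-M^{-2}\Tr(\cN\circ\Lambda)$. We have $\sup_Z\Delta(\cN,Z)\ge-\eps$ for every $\cN$. The channels form a compact convex set, so the minimax theorem gives one point $Z_\Lambda\in\cS$ with $\Delta(\cN,Z_\Lambda)\ge-2\eps$ for all $\cN$. Every code is optimal for $\cN_0$, so $\Delta(\cN_0,Z_\Lambda)\le\eps$. As $\cN_0=(\cN_\ell+\cN_{-\ell})/2$, it follows that $|\Delta(\cN_\ell,Z_\Lambda)|\le4\eps$.

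Apply~\eqref{eq:dual} to $\F(\cN_\ell,M)+\eps-w(\cN_\ell,\cdot)$ and multiply by $M^2/\kappa$. This gives $P_\ell\succeq0$ and $\mu_\ell\ge0$ with
\[
\max_\cK\ell-\ell(\Lambda)=\tr(P_\ell Z_\Lambda)+\mu_\ell+O(\eps).
\]
Every $f$ in the lemma is such a left side plus a nonnegative constant. Passing to real matrices doubles the size, and one more diagonal entry carries the constants.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:norm}]
Partition the row and column spaces into finitely many Borel sets on whose products $S$ varies by at most $\eps$. On each set, use the factor of one representative. Compress to the span of the ranges of the remaining $Q_x$, and let $Q_*$ maximize the determinant on their convex hull. First-order optimality gives $\tr(Q_*^{-1}Q_x)\le r$. Apply the congruence taking $Q_*$ to $I$. Then $\tr Q_x\le r$. Also $\tr P_h=\tr\langle P_h,I\rangle$ is an average of values $\tr\langle P_h,Q_x\rangle$, each at most $p(C_0+1)$.
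\end{proof}

\section{Proof of Lemma~\ref{lem:radon}}\label{app:radon}

\begin{proof}
Put $\hat g(y)=\EE[g(\xi)e^{-i\langle y,\xi\rangle}]$. Then $\|\hat g\|_2\le R$, and Plancherel's theorem gives $\int_{\RR^k}\|\hat g\|_2^2=O(R^2)$. The density $\mu(s)\propto(1-|s|^2)_+^{(k-3)/2}$ of $U^T\xi$ is smooth and positive on $|s|<1$. The Fourier transform of $\mu g_U$ at $v\in\RR^3$ is $\hat g(Uv)$. Since $Uv$ is uniform on the sphere of radius $|v|$, polar coordinates give
\[
\EE_U\int_{\RR^3}\|\hat g(Uv)\|_2^2\,(1+|v|)^{k-3}\,dv=O(R^2).
\]
The function $(1+|v|)^{2\beta-k+3}$ is integrable on $\RR^3$ because $\beta<k/2-3$. By the Cauchy--Schwarz inequality,
\[
\EE_U\int_{\RR^3}\|\hat g(Uv)\|_2\,(1+|v|)^\beta\,dv=O(R).
\]
By Fourier inversion, this integral bounds the $C^\beta$ norm of $\mu g_U$ up to a constant. Dividing by $\mu$ on $|s|\le1/2$ completes the proof.
\end{proof}

\end{document}
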